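\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A short proof of the accuracy of the penalty method for PDE-constrained inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the coefficients of a PDE are estimated from data, the PDE may be imposed through a quadratic penalty with weight $\lambda$ instead of as a constraint. Van Leeuwen and Herrmann proved that their reduced penalty method, stopped at tolerance $\epsilon$, satisfies the optimality conditions of the constrained problem up to $\epsilon+\mcl{O}(\lambda^{-1})$. Their proof and its later refinement solve for the penalized state and then analyse an inverse operator that depends on $\lambda$. In this paper we show that both steps can be omitted. The penalized state fits the data at least as well as the solution of the PDE does, and the theorem follows when this is inserted in the adjoint equation. The resulting bound is explicit and holds for every $\lambda>0$. We also consider the accompanying estimate of the error in the parameters, which was derived by neglecting second-order terms. An example shows that it fails as a literal inequality, and we prove an exact version.
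\end{abstract}

\section{Introduction}

Seismic, ultrasound and electrical imaging all seek a coefficient of a partial differential equation (PDE) from samples of its solution. A discretized linear PDE gives the problem
\begin{equation}
\label{eq:constr}
\min_{\mbf{m},\mbf{u}}\ \tfrac12\|P\mbf{u}-\mbf{d}\|^2
\quad\text{s.t.}\quad A(\mbf{m})\mbf{u}=\mbf{q},
\end{equation}
with state $\mbf{u}\in\mathbb{C}^N$, source $\mbf{q}\in\mathbb{C}^N$, data $\mbf{d}\in\mathbb{C}^L$ and an $L\times N$ sampling matrix $P$. The parameter $\mbf{m}$ ranges over an open set $\Omega\subseteq\mathbb{R}^M$ on which $A(\mbf{m})\in\mathbb{C}^{N\times N}$ is invertible and continuously differentiable. Several experiments are covered by taking $A$ and $P$ block-diagonal. We write $^T$ for the conjugate transpose and $\|\cdot\|$ for the Euclidean norm and the operator norms it induces.

\subsection{The penalty method}

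Van Leeuwen and Herrmann \cite{vLH13,vLH} replace the constraint in \eqref{eq:constr} by the penalty $\frac{\lambda}{2}\|A(\mbf{m})\mbf{u}-\mbf{q}\|^2$, minimize exactly over $\mbf{u}$, and iterate on $\mbf{m}$ alone. Their main theorem \cite[Thm.~4.2]{vLH} relates this method to the Lagrangian of \eqref{eq:constr}. Every iterate satisfies the adjoint equation exactly and the PDE up to $\mcl{O}(\lambda^{-1})$. When the method stops at tolerance $\epsilon$, the gradient of the Lagrangian has norm at most $\epsilon+\mcl{O}(\lambda^{-1})$.

\subsection{Motivation}

The substance of the theorem is the bound on the PDE residual. In \cite[Lemma~4.1]{vLH}, the penalized state is written in closed form, the matrix of the normal equations is factored, and its inverse is expanded in a Neumann series. This requires $\lambda>\|PA^{-1}\|^2$.

The simplest earlier proof that we know of is due to Aravkin, Drusvyatskiy and van Leeuwen \cite[Lemma~1]{ADvL}, and it covers all $\lambda>0$ and all smooth convex misfits $f$. They express the residual through the inverse of $I+\lambda^{-1}\nabla(f\circ A^{-1})$. They then show that this inverse is non-expansive, using the inverse function theorem and the eigenvalues of the Hessian. For the misfit in \eqref{eq:constr}, this amounts to solving the normal equations, rewriting the solution in terms of $(I+\lambda^{-1}A^{-T}P^TPA^{-1})^{-1}$, and bounding the spectrum of that matrix. The data-space formulas of \cite{vL,Symes,vLY} can be used in the same way.

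Each of these routes computes the penalized state before estimating it. For the theorem, it is enough to know that this state is a minimizer.

\subsection{Contributions and outline}

We prove the theorem from two properties of the minimizer: the gradient vanishes there, and the objective is no larger there than at the solution of the PDE. The proof uses no formula for the penalized state, no inverse that depends on $\lambda$, no series and no eigenvalues. The lemma on which the original proof rests becomes a corollary.

Both properties are classical tools for penalty methods; see the proofs of \cite[Thms.~17.1 and 17.2]{NW}. Goyens and Grapiglia \cite[Lemmas~4.2 and 4.3]{GG} combine their analogues to obtain an $\mcl{O}(\lambda^{-1})$ residual for general constraints. They assume that the objective has a bounded sublevel set, which fails in \eqref{eq:constr} when $P$ has a null space. Our contribution is the observation that no such assumption is needed here. An exactly feasible competitor exists at every $\mbf{m}$, and the value of a least-squares misfit controls its gradient.

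Section~\ref{sec:lagrange} fixes the notation. In section~\ref{sec:penalty}, Lemma~\ref{lem} and Theorem~\ref{thm:main} contain the whole proof. The rest of that section gives consequences, including an exact form of the parameter estimate \cite[Thm.~4.3]{vLH}. Section~\ref{sec:cases} gives three examples, the last of which shows why that estimate has to be restated. Sections~\ref{sec:discussion} and \ref{sec:conclusions} contain a discussion and conclusions.

\section{The Lagrangian and the reduced approach}
\label{sec:lagrange}

The Lagrangian of \eqref{eq:constr} is
\[
\mcl{L}(\mbf{m},\mbf{u},\mbf{v})=\tfrac12\|P\mbf{u}-\mbf{d}\|^2+\re\,\mbf{v}^T\bigl(A(\mbf{m})\mbf{u}-\mbf{q}\bigr).
\]
We take gradients with respect to the real inner product $\re\,\mbf{x}^T\mbf{y}$. With $G(\mbf{m},\mbf{u})=\partial(A(\mbf{m})\mbf{u})/\partial\mbf{m}$, the three blocks of $\nabla\mcl{L}$ are
\begin{equation}
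\label{eq:grad}
\mcl{L}_{\mbf{m}}=\re\,G^T\mbf{v},\qquad
\mcl{L}_{\mbf{u}}=A^T\mbf{v}-P^T(\mbf{d}-P\mbf{u}),\qquad
\mcl{L}_{\mbf{v}}=A\mbf{u}-\mbf{q}.
\end{equation}
We omit the argument $\mbf{m}$ when it is fixed.

Let $S=PA^{-1}$ be the map from sources to data. The reduced approach solves $\mcl{L}_{\mbf{v}}=0$ and $\mcl{L}_{\mbf{u}}=0$ exactly. Its state, data residual and adjoint state are
\[
\mbf{u}_{\red}=A^{-1}\mbf{q},\qquad
\mbf{r}_{\red}=\mbf{d}-P\mbf{u}_{\red},\qquad
\mbf{v}_{\red}=S^T\mbf{r}_{\red}.
\]
Our bounds involve two continuous functions of $\mbf{m}$, neither of which depends on $\lambda$:
\[
\sigma(\mbf{m})=\|S\|,\qquad \eta(\mbf{m})=\|\mbf{r}_{\red}\|.
\]

\section{The reduced penalty method}
\label{sec:penalty}

For $\lambda>0$, let
\[
\mcl{P}(\mbf{m},\mbf{u})=\tfrac12\|P\mbf{u}-\mbf{d}\|^2+\tfrac{\lambda}{2}\|A(\mbf{m})\mbf{u}-\mbf{q}\|^2 .
\]
Since $A$ is invertible, this is a strictly convex quadratic in $\mbf{u}$. Denote its minimizer by $\mbf{u}_\lambda$ and put
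\[
\mbf{r}_\lambda=\mbf{d}-P\mbf{u}_\lambda,\qquad
\mbf{v}_\lambda=\lambda(A\mbf{u}_\lambda-\mbf{q}).
\]
At each iterate $\mbf{m}=\mbf{m}^k$, the method \cite[Algorithm~3]{vLH} forms the triple $(\mbf{m},\mbf{u}_\lambda,\mbf{v}_\lambda)$. It stops once $\|\mcl{L}_{\mbf{m}}\|$ at this triple falls below $\epsilon$, and otherwise takes a Gauss--Newton step in $\mbf{m}$. The following results hold at every $\mbf{m}\in\Omega$, so the choice of step plays no role.

\begin{lemma}
\label{lem}
We have $A^T\mbf{v}_\lambda=P^T\mbf{r}_\lambda$ and $\|\mbf{r}_\lambda\|\le\eta$.
\end{lemma}

\begin{proof}
The equation says that the gradient of $\mcl{P}(\mbf{m},\cdot)$ vanishes at its minimizer. The inequality holds because $\mbf{u}_{\red}$ incurs no penalty:
\[
\tfrac12\|\mbf{r}_\lambda\|^2\le\mcl{P}(\mbf{m},\mbf{u}_\lambda)\le\mcl{P}(\mbf{m},\mbf{u}_{\red})=\tfrac12\eta^2 .\qedhere
\]
\end{proof}

\begin{theorem}
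\label{thm:main}
Let $\lambda>0$. For every $\mbf{m}\in\Omega$, and in particular for every iterate, the triple $(\mbf{m},\mbf{u}_\lambda,\mbf{v}_\lambda)$ satisfies
\[
\mcl{L}_{\mbf{u}}=0,\qquad \|\mcl{L}_{\mbf{v}}\|\le\frac{\sigma\eta}{\lambda}.
\]
If also $\|\mcl{L}_{\mbf{m}}\|\le\epsilon$, as is the case on termination, then
\[
\|\nabla\mcl{L}\|\le\epsilon+\frac{\sigma\eta}{\lambda}.
\]
\end{theorem}

\begin{proof}
The equation in Lemma~\ref{lem} is $\mcl{L}_{\mbf{u}}=0$. It also gives $\mbf{v}_\lambda=S^T\mbf{r}_\lambda$, so that
\[
\lambda\|\mcl{L}_{\mbf{v}}\|=\|\mbf{v}_\lambda\|\le\sigma\|\mbf{r}_\lambda\|\le\sigma\eta .
\]
The last claim follows by adding the norms of the three blocks of $\nabla\mcl{L}$.
\end{proof}

This proves \cite[Thm.~4.2]{vLH}, with the term $\mcl{O}(\lambda^{-1})$ made explicit and with no lower bound on $\lambda$.

\begin{remark}
As in \cite{vLH,ADvL}, the constant is evaluated at the current $\mbf{m}$. Section~\ref{sec:scalar} shows that some such dependence is necessary. By continuity, the constant is bounded on compact subsets of $\Omega$. If the steps do not increase $\mcl{P}$, we may also compare with the initial iterate:
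\[
\tfrac12\|\mbf{r}^k_\lambda\|^2\le\mcl{P}(\mbf{m}^k,\mbf{u}^k_\lambda)\le\mcl{P}(\mbf{m}^0,\mbf{u}^0_\lambda)\le\tfrac12\eta(\mbf{m}^0)^2 .
\]
The theorem then holds with $\eta(\mbf{m}^0)$ in place of $\eta(\mbf{m}^k)$. A bound on $\sigma$ alone therefore gives a single constant for all $k$ and $\lambda$.
\end{remark}

The comparison of the penalty and reduced states in \cite[Lemma~4.1]{vLH} now follows from the theorem.

\begin{corollary}
\label{cor}
For every $\lambda>0$,
\[
\|\mbf{u}_\lambda-\mbf{u}_{\red}\|\le\frac{\|A^{-1}\|\sigma\eta}{\lambda},\qquad
\|\mbf{r}_\lambda-\mbf{r}_{\red}\|\le\frac{\sigma^2\eta}{\lambda},\qquad
\|\mbf{v}_\lambda-\mbf{v}_{\red}\|\le\frac{\sigma^3\eta}{\lambda}.
\]
\end{corollary}

\begin{proof}
By the definition of $\mbf{v}_\lambda$, we have $\mbf{u}_\lambda-\mbf{u}_{\red}=\lambda^{-1}A^{-1}\mbf{v}_\lambda$. Applying $P$ and then $S^T$ gives
\begin{equation}
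\label{eq:diff}
\mbf{r}_{\red}-\mbf{r}_\lambda=\lambda^{-1}S\mbf{v}_\lambda,\qquad
\mbf{v}_{\red}-\mbf{v}_\lambda=\lambda^{-1}S^TS\mbf{v}_\lambda .
\end{equation}
Now use $\|\mbf{v}_\lambda\|\le\sigma\eta$.
\end{proof}

\begin{remark}
The finer information in the earlier proofs is also recovered. The corollary gives the expansion $\mcl{L}_{\mbf{v}}=\lambda^{-1}\mbf{v}_{\red}+\mcl{O}(\lambda^{-2})$ found in \cite{vLH}. From \eqref{eq:diff} we get $\mbf{v}_\lambda^T\mbf{v}_{\red}=\|\mbf{v}_\lambda\|^2+\lambda^{-1}\|S\mbf{v}_\lambda\|^2$, so the Cauchy--Schwarz inequality yields $\|\mcl{L}_{\mbf{v}}\|\le\lambda^{-1}\|\mbf{v}_{\red}\|$. This is the bound of \cite[Lemma~1]{ADvL} for problem \eqref{eq:constr}. The last step is the standard estimate for Yosida approximations \cite{Brezis}.
\end{remark}

We turn to the distance between a final iterate $\mbf{m}$ and a stationary point $(\mbf{m}^*,\mbf{u}^*,\mbf{v}^*)$ of $\mcl{L}$. With its scalings written out, the estimate in \cite[Thm.~4.3]{vLH} reads
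\begin{equation}
\label{eq:claimed}
\|\mbf{m}-\mbf{m}^*\|\le\|H^{-1}\|\Bigl(\epsilon+\frac{\sigma^2\eta}{\lambda}\|J\|\Bigr),
\end{equation}
where $J=SG$, regarded as a map on $\mathbb{R}^M$, and $H=\re\,J^TJ$ is the Gauss--Newton Hessian. It is derived there by linearizing $\nabla\mcl{L}$, eliminating two block rows, and explicitly neglecting second-order terms. It is thus an approximation, and section~\ref{sec:counter} shows that it can fail as an inequality.

For an exact statement we distinguish three Jacobians. Suppose that the segment from $\mbf{m}^*$ to $\mbf{m}$ lies in $\Omega$, write $\delta\mbf{m}=\mbf{m}-\mbf{m}^*$, and set
\begin{gather*}
J=S(\mbf{m})G(\mbf{m},\mbf{u}_\lambda),\qquad
J_*=S(\mbf{m}^*)G(\mbf{m}^*,\mbf{u}^*),\\
\widehat J=S(\mbf{m})\int_0^1G(\mbf{m}^*+t\,\delta\mbf{m},\mbf{u}^*)\,dt .
\end{gather*}

\begin{theorem}
\label{thm:dist}
Suppose that $\|\mcl{L}_{\mbf{m}}(\mbf{m},\mbf{u}_\lambda,\mbf{v}_\lambda)\|\le\epsilon$ and that $\widehat H=\re\,J^T\widehat J$ is invertible. Then, with $\mbf{r}^*=\mbf{d}-P\mbf{u}^*$ and with $\sigma,\eta$ evaluated at $\mbf{m}$,
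\begin{equation}
\label{eq:dist}
\|\mbf{m}-\mbf{m}^*\|\le\|\widehat H^{-1}\|\Bigl(\epsilon+\frac{\sigma^2\eta}{\lambda}\|J\|+\|J-J_*\|\,\|\mbf{r}^*\|\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Since $A(\mbf{m}^*)\mbf{u}^*=\mbf{q}$, the fundamental theorem of calculus gives
\[
\widehat J\,\delta\mbf{m}=S(\mbf{m})\bigl(A(\mbf{m})\mbf{u}^*-\mbf{q}\bigr)=\mbf{r}_{\red}-\mbf{r}^* .
\]
From $\mbf{v}_\lambda=S(\mbf{m})^T\mbf{r}_\lambda$ we have $\mcl{L}_{\mbf{m}}(\mbf{m},\mbf{u}_\lambda,\mbf{v}_\lambda)=\re\,J^T\mbf{r}_\lambda$. Likewise, stationarity gives $\mbf{v}^*=S(\mbf{m}^*)^T\mbf{r}^*$ and $\re\,J_*^T\mbf{r}^*=0$. As $\delta\mbf{m}$ is real, it follows that
\[
\widehat H\,\delta\mbf{m}
=\mcl{L}_{\mbf{m}}(\mbf{m},\mbf{u}_\lambda,\mbf{v}_\lambda)
+\re\,J^T(\mbf{r}_{\red}-\mbf{r}_\lambda)
-\re\,(J-J_*)^T\mbf{r}^* .
\]
Apply $\widehat H^{-1}$ and bound the middle term by Corollary~\ref{cor}.
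\end{proof}

The Gauss--Newton approximation treats the Jacobian as constant. If $J=\widehat J=J_*$, then \eqref{eq:dist} is exactly \eqref{eq:claimed}, with the same constants. The last term of \eqref{eq:dist} also vanishes whenever $\mbf{m}^*$ fits the data exactly.

\section{Case studies}
\label{sec:cases}

\subsection{1D resistivity}

The first test problem of \cite{vLH} has
\[
A(\mbf{m})=\imath\omega\operatorname{diag}(\mbf{w})+D^T\operatorname{diag}(\mbf{m})D,
\]
where $\omega>0$, all $w_i\ge\frac12$, and $D$ is a difference matrix. The second term is Hermitian for real $\mbf{m}$, so
\[
\|\mbf{u}\|\,\|A\mbf{u}\|\ge\operatorname{Im}\mbf{u}^TA\mbf{u}\ge\tfrac{\omega}{2}\|\mbf{u}\|^2 .
\]
Hence $\sigma\le2\|P\|/\omega$ on all of $\mathbb{R}^M$. If the steps do not increase $\mcl{P}$, the remark after Theorem~\ref{thm:main} shows that on termination
\[
\|\nabla\mcl{L}\|\le\epsilon+\frac{2\|P\|\,\eta(\mbf{m}^0)}{\omega\lambda}.
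\]
A sufficient value of $\lambda$ can therefore be computed before the first iteration.

\subsection{A scalar problem}
\label{sec:scalar}

Take $A(m)=m$ on $\Omega=(0,\infty)$, with $q=0$ and $P=d=1$. Then
\[
\mcl{L}_{v}=\frac{m}{1+\lambda m^2},\qquad \frac{\sigma\eta}{\lambda}=\frac{1}{\lambda m}.
\]
For fixed $m$ the ratio of these tends to $1$ as $\lambda\to\infty$. Thus the residual bound in Theorem~\ref{thm:main} cannot be improved by a constant factor. At $m=\lambda^{-1/2}$ the residual equals $\frac12\lambda^{-1/2}$, so no bound $C/\lambda$ holds with $C$ independent of $m$.

\subsection{A counterexample to the uncorrected distance estimate}
\label{sec:counter}

For $m\in\mathbb{R}$, take
\[
A(m)=\begin{pmatrix}1&-m\\ m&1\end{pmatrix},\qquad P=I,\qquad
\mbf{q}=\begin{pmatrix}1\\0\end{pmatrix},\qquad
\mbf{d}=\begin{pmatrix}5/8\\0\end{pmatrix}.
\]
Then $\mbf{u}_{\red}=(1,-m)^T/(1+m^2)$, and the reduced objective $\phi=\frac12\eta^2$ satisfies
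\[
\phi(m)=\frac{25}{128}-\frac{1}{8(1+m^2)},\qquad
\mcl{L}_m(m,\mbf{u}_{\red},\mbf{v}_{\red})=\phi'(m)=\frac{m}{4(1+m^2)^2}.
\]
The only stationary point of $\mcl{L}$ therefore has $m^*=0$, which is a non-degenerate global minimizer of $\phi$. Since $A(t)$ is $\sqrt{1+t^2}$ times a rotation and $A'(t)$ is a rotation, the Gauss--Newton Hessian at $t$ is $H(t)=(1+t^2)^{-2}$.

Fix any $m\ne0$ and let $\epsilon=2|\phi'(m)|$. By Corollary~\ref{cor}, $\mcl{L}_m(m,\mbf{u}_\lambda,\mbf{v}_\lambda)\to\phi'(m)$ as $\lambda\to\infty$. For large $\lambda$, the method started at $m$ therefore stops there. If $H$ is evaluated at $m$, at $m^*$, or anywhere between them, then $\epsilon/H\le|m|/2$. So \eqref{eq:claimed} would give
\[
|m|\le\tfrac12|m|+\mcl{O}(\lambda^{-1}),
\]
which is false for large $\lambda$. The failure occurs arbitrarily close to $m^*$. Its cause is that the true curvature $\phi''(0)=\frac14$ is smaller than $H(0)=1$.

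\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm:main} never uses the form of $\mcl{L}_{\mbf{m}}$. The theorem is therefore unchanged when a differentiable regularization term in $\mbf{m}$ is added to the objective.

Because the state is never computed, linearity of the PDE is not essential either. Consider a differentiable real constraint $\mbf{c}(\mbf{m},\mbf{u})=0$ with a solution $\mbf{u}_{\red}$. Suppose that the penalized objective has a global minimizer $\mbf{u}_\lambda$ at which $\partial\mbf{c}/\partial\mbf{u}$ is invertible. With this Jacobian in place of $A$ and with $\mbf{v}_\lambda=\lambda\mbf{c}(\mbf{m},\mbf{u}_\lambda)$, the proofs of Lemma~\ref{lem} and Theorem~\ref{thm:main} apply word for word. In this case $\sigma$ is evaluated at $\mbf{u}_\lambda$, and the rate $\lambda^{-1}$ follows whenever $\sigma$ stays bounded.

As in \cite{vLH}, the results describe the iterates and the point at which the method stops. They do not assert that it stops, or that it avoids local minima; on the latter question see \cite{Symes}.

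\section{Conclusions}
\label{sec:conclusions}

Relaxing the PDE cannot worsen the fit to the data, and the adjoint equation bounds the PDE residual by $\sigma/\lambda$ times the data residual. Together these two facts prove the main theorem of \cite{vLH} for every $\lambda>0$, with the constant $\|PA^{-1}\|\,\|\mbf{d}-PA^{-1}\mbf{q}\|$. The comparison with the reduced states and an exact bound on the parameter error follow in a few more lines.

\end{document}
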